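\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Rec}{\mathrm{Rec}}
\newcommand{\Ph}{\widehat{P}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\hid}{\mathrm{hid}}
\newcommand{\ii}{\mathrm{i}}

\title{\textbf{The Price of Data Irrecoverability:\\ Optimal Rates for Ising Models under Arbitrary Local Perturbation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Honorio showed that an Ising model of $\ell_1$ norm $R$ can be learned from $n$ perturbed, irrecoverable records with excess loss about $R/\sqrt n$, within a constant factor of the corresponding bound for original data.
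We determine how far this can be improved when both the perturbation and the learner are arbitrary.
Suppose that a non-interactive local mechanism allows a high-entropy record of $d$ spins to be recovered with probability at most $\rho$.
For $R\ge d^2$ and $n\le\exp(d^{1/40})$, the best achievable excess log loss is $\min\{R/\sqrt n,\ d^2/(\rho n)\}$ up to logarithmic factors, whenever this quantity is below one.
Thus, the best mechanism either adds constant noise or publishes some records unchanged.
We also show that the true cost of perturbation is not a constant factor.
When the weights are unrestricted, any constant amount of noise raises the sample complexity in total variation from $O(d^2)$ to $2^{\Omega(d)}$.
\end{abstract}

\section{Introduction}

A data provider can protect a record by randomizing it before a learner sees it.
Local differential privacy gives a strong guarantee of this kind, but its statistical cost grows with the dimension \cite{DJW}.
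Li and Honorio \cite{LH} proposed the weaker goal of \emph{data irrecoverability}, which only asks that the original data be impossible to reconstruct.
Building on \cite{HJ}, they showed that noise of constant variance achieves this goal and changes several loss bounds by a constant factor.
Their first example is the Ising model on $d$ spins.
If the parameter has $\ell_1$ norm $R$, their bound on the excess loss is $O(R\sqrt{\log d/n})$, with or without noise.

This is a comparison of two upper bounds, and it leaves two questions.
Is the cost of perturbation still a constant factor when optimal learners are compared?
And can some other irrecoverable mechanism do better than additive noise?
There is much room for improvement, since $O(d^2)$ original records suffice to learn any Ising model in total variation, whatever its weights \cite{DMR}.

For Ising models with flipped spins, \cite{GKK} gives an efficient algorithm whose sample complexity is exponential in the largest total weight at a vertex.
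A similar bound holds for learning from low-order statistics \cite{JSVLM}, and \cite{NKS} gives upper and lower bounds for noisy trees.
The sensitivity of maximum-entropy distributions to their moments is studied in \cite{SV}.
The lower bounds closest to ours concern classification.
Parities need exponentially many examples when each example is compressed to a small constant fraction of its length \cite{SVW}.
Non-interactive locally private learning needs a large margin \cite{DF}, and halfspaces of small margin need exponentially many examples under random erasures \cite{Era}.
To our knowledge, no lower bound for learning an Ising distribution was known to grow with $R$ beyond $\mathrm{poly}(d)$ samples, even for independent flips.

\paragraph{Contributions.}
We answer both questions, using irrecoverability as the only assumption on the mechanism.
\begin{itemize}
\item First, we prove a lower bound for \emph{every} non-interactive local mechanism and every learner (Theorem~\ref{thm:lower}). The mechanism may release almost all of the bits of each record.
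\item Second, we show that the rate $R/\sqrt n$ of \cite{LH} is optimal for Gaussian noise of any constant variance, up to logarithmic factors (Corollary~\ref{cor:gauss}). Original data allow the rate $d^2/n$. For $R=d^{10}$, say, noise raises the sample complexity from about $d^2$ to about $d^{20}$.
\item Third, we find the optimal trade-off between loss and recovery probability (Corollary~\ref{cor:minimax}). To beat the rate of \cite{LH}, a mechanism must let an adversary recover about as many records as a learner with original data would need.
\item Finally, for unrestricted weights we prove an exponential lower bound (Theorem~\ref{thm:exp}).
\end{itemize}

\section{Preliminaries}

In this section, we define the learning problem and the class of mechanisms. We then state the lower bounds.

\subsection{The Loss Minimization Problem}

As in \cite{LH}, we consider zero-mean Ising models
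\[
P_\theta(x)\propto\exp\Big(\sum_{i<j}\theta_{ij}x_ix_j\Big),\qquad x\in\{-1,+1\}^d,
\]
and we let $\Theta_R=\{\theta:\|\theta\|_1\le R\}$.
A \emph{local mechanism} $M$ is a Markov kernel from $\{-1,+1\}^d$ to an arbitrary measurable space.
Its input space is finite, so it has densities $M(z|x)$ with respect to some finite measure $dz$.

Records $X_1,\dots,X_n$ are drawn independently from $P_\theta$.
Record $i$ passes through a mechanism $M_i$ that is fixed in advance and uses its own randomness.
The learner sees the $n$ outputs and returns a distribution $\Ph$.
Its excess log loss is $\KL(P_\theta\|\Ph)$.
When $\Ph=P_{\widehat\theta}$, this is the quantity $\mathcal L(\widehat\theta)-\mathcal L(\theta^*)$ bounded in \cite{LH}.
We allow any $\Ph$, which strengthens the lower bounds.
We write $H^2(P,Q)=\int(\sqrt P-\sqrt Q)^2$ and recall that $H^2\le\KL$.

\subsection{Irrecoverability of a Record}

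If $X\sim P$, the best adversary $\mathcal A$ recovers $X$ with probability
\[
\Rec(M,P)=\sup_{\mathcal A}\P[\mathcal A(M(X))=X]=\int\max_xP(x)M(z|x)\,dz .
\]

\begin{definition}[Record irrecoverability]\label{def:irr}
Let $\kappa\in(0,1)$ and $\rho\in(0,1]$.
A mechanism $M$ is \emph{$(\kappa,\rho)$-irrecoverable} if $\Rec(M,P_\theta)\le\rho$ for every Ising model, of any norm, with $\max_xP_\theta(x)\le2^{-(1-\kappa)d}$.
\end{definition}

This is the definition of \cite{LH} with $\gamma=1-\rho$, applied to one record.
We work record by record because withholding a single record already prevents exact recovery of a dataset.
Some entropy condition is needed, since a predictable record can be guessed with no output at all.
The requirement weakens as $\kappa$ decreases, and our results hold for every fixed $\kappa$.

\subsection{Lower Bounds}

\begin{theorem}[Irrecoverability limits loss consistency]\label{thm:lower}
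Fix $\kappa\in(0,1)$ and let $d$ be sufficiently large.
Let $n\le\exp(d^{1/40})$ and $R\ge\log^{43}(dn)$.
If $M_1,\dots,M_n$ are $(\kappa,\rho)$-irrecoverable, then every learner satisfies
\[
\sup_{\theta\in\Theta_R}\E\,\KL(P_\theta\|\Ph)\ \ge\ \sup_{\theta\in\Theta_R}\E\,H^2(P_\theta,\Ph)\ \ge\
\frac1{\log^{43}(dn)}\min\Big\{1,\ \frac R{\sqrt n},\ \frac{\min\{R,d^2\}}{\rho n}\Big\}.
\]
\end{theorem}

All proofs are in Appendix~\ref{app}. The exponents $40$ and $43$ are not optimized.
A simpler argument applies to exponentially many samples.

\begin{theorem}[Unrestricted weights]\label{thm:exp}
Fix $\kappa\in(0,1)$ and let $d$ be sufficiently large.
For any $(\kappa,\rho)$-irrecoverable $M_1,\dots,M_n$, there are two Ising models at total variation distance at least $0.99$ for which the joint laws of the $n$ outputs are at total variation distance at most $n(2\rho+2^{-\kappa d/200})$.
\end{theorem}

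\section{Examples}

We first analyze two mechanisms that together match Theorem~\ref{thm:lower}.
We then describe the models behind the lower bounds.
Table~\ref{tab} summarizes the rates.

\begin{table}[ht]
\centering
\caption{\footnotesize Optimal excess log loss on $\Theta_R$ for $R\ge d^2$ and $n\le\exp(d^{1/40})$, up to powers of $\log(dnR)$, when the rate is below one.}
\label{tab}
\smallskip
\begin{tabular}{llll}
\hline
Released data & Recovery probability & Optimal rate & Reference\\
\hline
Original records & $1$ & $d^2/n$ & Theorems~\ref{thm:lower} and \ref{thm:sub}\\
Constant Gaussian noise or sign flips & $2^{-\Omega(d)}$ & $R/\sqrt n$ & Corollary~\ref{cor:gauss}\\
Best local mechanism & $\rho$ & $\min\{R/\sqrt n,\ d^2/(\rho n)\}$ & Corollary~\ref{cor:minimax}\\
\hline
\end{tabular}
\end{table}

\subsection{Gaussian Noise and Sign Flips}

The Gaussian mechanism releases $x+\eta$, where $\eta\sim\mathcal N(0,\sigma^2I)$.
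The sign of each output coordinate is correct with probability $\alpha=\Phi(1/\sigma)$, where $\Phi$ is the standard normal distribution function.
The sign-flipping mechanism keeps each spin independently with probability $\alpha\in(1/2,1)$ and flips it otherwise.
The following is a version of the guarantee of \cite{LH}.

\begin{theorem}\label{thm:gauss}
Both mechanisms satisfy $\Rec(M,P)\le(2\alpha)^d\max_xP(x)$ for every distribution $P$.
For both, some estimator $\widehat\theta\in\Theta_R$ has expected excess loss at most $4(2\alpha-1)^{-2}R\sqrt{\log d/n}$ on $\Theta_R$.
\end{theorem}

\paragraph{Optimality.}
Choose $\kappa$ with $2^\kappa\alpha<1$.
Both mechanisms are then $(\kappa,\rho)$-irrecoverable with $\rho=(2^\kappa\alpha)^d$.
In the range of Theorem~\ref{thm:lower} we have $\rho n\le1$, so the third term of its minimum can be dropped.
Theorems~\ref{thm:lower} and \ref{thm:exp} give the following.

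\begin{corollary}\label{cor:gauss}
Fix any $\sigma>0$, or any flip probability in $(0,1/2)$.
For $d,n,R$ as in Theorem~\ref{thm:lower}, every learner has worst-case expected excess loss at least $\min\{1,R/\sqrt n\}/\log^{43}(dn)$ on $\Theta_R$.
Learning all Ising models to total variation distance $0.49$ with probability $2/3$ requires $2^{\Omega(d)}$ perturbed records.
\end{corollary}

The statistic published in the Ising example of \cite{LH} is a function of the perturbed records, so the corollary applies to it as well.

\subsection{Subsampling}

The subsampling mechanism publishes its input with probability $\rho/2$, and otherwise publishes a blank.
We pair it with the mixture estimator of Yang and Barron \cite{YB}.

\begin{theorem}\label{thm:sub}
Subsampling satisfies $\Rec(M,P)\le\rho/2+\max_xP(x)$ for every distribution $P$.
Some learner has expected excess loss at most $(d^2\log(1+2Rn)+2)/(\rho n)$ on $\Theta_R$.
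\end{theorem}

\paragraph{Optimality.}
Let $\rho\ge2^{-(1-\kappa)d/2}$ and let $d$ be large.
Then subsampling is $(\kappa,\rho)$-irrecoverable, and so is Gaussian noise with the constant variance defined by $2\alpha=2^{(1-\kappa)/2}$.
The better of the two matches Theorem~\ref{thm:lower}.

\begin{corollary}\label{cor:minimax}
Fix $\kappa\in(0,1)$ and let $d$ be sufficiently large.
Let $n\le\exp(d^{1/40})$, $R\ge d^2$ and $2^{-(1-\kappa)d/2}\le\rho\le1$.
Let $\mathcal E$ be the infimum of $\sup_{\theta\in\Theta_R}\E\,\KL(P_\theta\|\Ph)$ over all $(\kappa,\rho)$-irrecoverable mechanisms and all learners.
Up to a fixed power of $\log(dnR)$,
\[
\min\{1,\mathcal E\}\ \asymp\ \min\Big\{1,\ \frac R{\sqrt n},\ \frac{d^2}{\rho n}\Big\}.
\]
\end{corollary}

Thus a loss $\varepsilon$ well below $\min\{1,R/\sqrt n\}$ requires $\rho n$ to be at least $d^2/\varepsilon$, up to logarithmic factors.
This is the number of original records needed for the same loss.

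\subsection{Padded Ising Models}\label{sec:padded}

The hard models contain a short message $u$, masked by a linear function of a long random string.
The function is part of the unknown parameter, so the mechanism cannot remove the mask.
The idea of masking with a sparse function of a partly leaked string comes from bounded-storage cryptography \cite{Mau,Vad}.
Here the mask must be added over the integers to keep the energy quadratic.
It therefore leaks some information, and the main task is to bound this leak sharply.

From now on $d$ is sufficiently large and $h=\kappa d/20$.
The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $\kappa$.

\paragraph{Bits and registers.}
Put $b_i=(1+x_ix_d)/2$ for $i<d$.
Under any Ising model, $x_d$ is uniform and independent of $b$.
We therefore describe distributions by the law of $b$, and write $M(z|b)$ for the average of $M(z|x)$ over $x_d$.
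Let $E(b)$ be a quadratic polynomial, and let $\|E\|$ be the sum of the absolute values of its coefficients.
Since $4b_ib_j=1+x_ix_d+x_jx_d+x_ix_j$, the law proportional to $e^{-E(b)}$ is an Ising model with $\|\theta\|_1\le\|E\|$.

Split $b$ into a string $w\in\{0,1\}^m$ and $J$ registers of $\ell$ bits each, where $J\ell\le h/2$.
Register $k$ encodes an integer $y_k\in\Y=\{-2^{\ell-1},\dots,2^{\ell-1}-1\}$ as a shifted binary number, so $y_k$ is an affine function of $b$.
Let $A\in\Z^{J\times m}$ satisfy $Aw+u\in\Y^J$ for all $w$ and all $u\in\{0,1\}^J$.
Let $U_u$ be the law of
\[
(w,y)=(w,\ Aw+u),\qquad w\text{ uniform},
\]
and let $Q_u$ be the output density of $M$ when its input has law $U_u$.
For a finite measure $\lambda$ on $\{0,1\}^m$, let $|\lambda|$ be its total mass and $\|\lambda\|_\infty$ its largest atom.

\paragraph{Data irrecoverability.}
The first lemma says that, outside an event of probability about $\rho$, the output leaves much entropy in $w$.
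It is the only place where Definition~\ref{def:irr} is used in the lower bounds.

\begin{lemma}[Exposure]\label{lem:exposure}
If $M$ is $(\kappa,\rho)$-irrecoverable, then $Q_u=Q_u^\ex+Q_u^\hid$ for nonnegative functions with the following properties.
\begin{enumerate}
\item[(a)] $\int Q_u^\ex\,dz\le2\rho+2^{-h}$.
\item[(b)] For each $I\subseteq[J]$ there are finite measures $\lambda_{z,y}$ on $\{0,1\}^m$, indexed by $z$ and $y\in\Y^I$, that depend neither on $u$ nor on the rows $A_I$. For every $u$ that vanishes outside $I$,
\[
Q_u^\hid(z)=\sum_{y\in\Y^I}\lambda_{z,y}\{w:A_Iw=y-u_I\}.
\]
For each $y$, we have $\int|\lambda_{z,y}|\,dz\le1$ and $\int\|\lambda_{z,y}\|_\infty\,dz\le2^{-h/2}$.
\end{enumerate}
\end{lemma}

\paragraph{Smoothness of the mask.}
Let $L=\lceil20\log(dn)\rceil$ and $s=L^{20}$.
In the range of Theorem~\ref{thm:lower} we have $L^{32}\le d$, which we assume for the rest of this section.
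Let $B$ be an integer with $1\le B\le e^L$.
A \emph{random sparse row} is a vector $\sum_{j=1}^sa_je_{i_j}$, where the $a_j$ are uniform on $\{-B,\dots,B\}$, the $i_j$ are uniform on $[m]$, and all are independent.
For $f:\Z^4\to\R$, define the mixed second difference
\[
Df(y)=\sum_{k\in\{1,2\}}\sum_{l\in\{3,4\}}(-1)^{k+l}f(y-e_k-e_l).
\]

\begin{lemma}[Smoothing]\label{lem:smooth}
Let $\lambda$ be any finite measure on $\{0,1\}^m$.
Let $A'$ consist of four independent random sparse rows, and let $f(y)=\lambda\{w:A'w=y\}$. Then
\[
\E_{A'}\sum_{y\in\Z^4}\big(|Df(y)|-B^{-2}f(y)\big)_+\ \le\ e^{-L}|\lambda|+4\cdot2^{h/4}\|\lambda\|_\infty .
\]
\end{lemma}

The bound $|Df|\le B^{-2}f$ is pointwise, up to negligible mass.
This gives a squared Hellinger distance of order $B^{-4}$, and hence the exponent $2$ in the sample complexity $R^2$.
A bound in total variation would give only $B^{-2}$.

\paragraph{The message.}
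Let $J=2r$ with $r$ even.
Partition $[r]\times[r]$ into $r^2/4$ consecutive $2\times2$ blocks.
Let $\chi$ assign a sign to each block, and let $\chi_{kl}$ be the sign of the block containing $(k,l)$.
For $2e^{-L}\le q\le1/(2r^2)$, define a distribution on messages $u\in\{0,1\}^r\times\{0,1\}^r$ by
\begin{equation}\label{eq:message}
p_\chi(0)=1-r^2q,\qquad p_\chi(e_k,e_l)=q\big(1+\tfrac12(-1)^{k+l}\chi_{kl}\big).
\end{equation}
Changing one sign changes $p_\chi$ by a mixed second difference.

\begin{lemma}[Embedding]\label{lem:embed}
Suppose that $4sB\le2^\ell<8sB$ and that each row of $A$ has $\ell_1$ norm at most $sB$.
For every $\chi$, there is an Ising model with $\|\theta\|_1\le L^{42}r^2B^2$ within total variation distance $(dn)^{-18}$ of $\sum_up_\chi(u)U_u$.
\end{lemma}

\section{Concluding Remarks}

The learner of Theorem~\ref{thm:sub} returns a mixture of Ising models.
Projecting it onto $\{P_\theta:\theta\in\Theta_R\}$ in Hellinger distance gives a single model with the same rate in $H^2$.
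Since $\KL\le(2+4R)H^2$ within this class \cite{BM}, the projected model has excess loss $\widetilde O(Rd^2/(\rho n))$.
So the gap between $1/n$ and $1/\sqrt n$ persists for learners that must return a parameter.
For those learners, we have not determined the optimal dependence on $R$ and $d$ in the subsampling regime.

We also leave open the exact trade-off for $R<d^2$ and for $n>\exp(d^{1/40})$.
Finally, our proofs use the fact that the mechanisms are fixed in advance, as in \cite{LH}.
They do not cover mechanisms that adapt to earlier outputs.

\appendix
\section{Detailed Proofs}\label{app}

We use two elementary bounds on the Dirichlet kernel.
If $a$ is uniform on $\{-B,\dots,B\}$ and $\psi(t)=\E e^{\ii at}$, then for $|t|\le\pi$,
\begin{equation}\label{eq:dirichlet}
|\psi(t)|\le\min\Big\{1,\frac{\pi}{2B|t|}\Big\},\qquad 1-|\psi(t)|\ge c\min\{1,B^2t^2\}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:exposure}}

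\begin{proof}
Say that $z$ \emph{exposes} $(w,y)$ if $M(z|w,y)>2^{-h}\sum_{w'}M(z|w',y)$.
Split $M=M^\ex+M^\hid$ according to whether the input is exposed, and split $Q_u$ accordingly.
Each $z$ exposes at most $2^h|\Y|^J\le2^{2h}$ inputs.

\paragraph{Part (a).}
Call a nonempty set $F\subseteq\{0,1\}^{d-1}$ a \emph{flat} if it is the solution set of a system of affine equations $g_j(b)=0$.
As $\beta\to\infty$, the Ising models with energy $\beta\sum_jg_j(b)^2$ converge to the uniform law on $F$.
If $|F|\ge2^{(1-\kappa)d}$, they eventually satisfy the entropy condition of Definition~\ref{def:irr}, because their largest atom in $x$ tends to $1/(2|F|)$.
The function $\Rec(M,\cdot)$ is continuous, and an adversary who finds $b$ can guess $x_d$.
Hence a uniform $b$ from such a flat can be recovered with probability at most $2\rho$.

We now use a hash to pick the input out of a short list, as in \cite{Gur}.
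Draw $b\sim U_u$ and its output $z$.
Independently draw $g$ uniformly from $[K]^{d-1}$, where $K=\lceil2^{4h}\rceil$.
Give the adversary $z$, $g$ and $g\cdot b$.
It returns an input $b'$ exposed by $z$ with $g\cdot b'=g\cdot b$, if there is one.
Two distinct inputs collide with probability at most $1/K$.
So the adversary succeeds with probability at least $\int Q_u^\ex\,dz-2^{-2h}$.

Given $g$ and $g\cdot b$, the input $b$ is uniform on a flat.
For each $g$ there are at most $dK$ such flats, and $m\ge d-h$.
The flats with fewer than $2^{(1-\kappa)d}=2^{d-20h}$ points therefore have total probability at most $dK2^{-19h}\le2^{-2h}$.
So the adversary succeeds with probability at most $2\rho+2^{-2h}$.
Comparing the two bounds proves (a).

\paragraph{Part (b).}
For $y\in\Y^I$, let $\lambda_{z,y}(w)=2^{-m}M^\hid(z|w,y,A_{I^c}w)$, where the registers in $I$ hold $y$ and the others hold $A_{I^c}w$.
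The formula for $Q_u^\hid$ and the bound on total mass follow at once.
By the definition of exposure,
\[
\|\lambda_{z,y}\|_\infty\le2^{-h}\sum_{y'\in\Y^{I^c}}2^{-m}\sum_{w'}M(z|w',y,y').
\]
The integral of the right side is at most $2^{-h}|\Y|^J\le2^{-h/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exp}}

\begin{proof}
Take $J=1$, $B=\lfloor2^{h/8}\rfloor$ and $4dB\le2^\ell<8dB$.
Then $\ell\le h/2$.
Let the single row $A$ have independent entries, uniform on $\{-B,\dots,B\}$.

We use a collision estimate of the kind behind the leftover hash lemma \cite{ILL}.
For a finite measure $\lambda$, put $f(y)=\lambda\{w:Aw=y\}$ and $\widehat f(t)=\sum_w\lambda(w)e^{\ii tAw}$.
Let $\mathrm{dist}$ denote Hamming distance.
At most $d^6$ strings lie within distance $5$ of a given one, so
\[
\E_A|\widehat f(t)|^2=\sum_{w,w'}\lambda(w)\lambda(w')\psi(t)^{\mathrm{dist}(w,w')}
\le|\lambda|^2|\psi(t)|^6+d^6|\lambda|\,\|\lambda\|_\infty .
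\]
By Fourier inversion and \eqref{eq:dirichlet}, for each $y$,
\[
\E_A|f(y)-f(y-1)|\le\int_{-\pi}^\pi|t|\,\E_A|\widehat f(t)|\,dt\le CB^{-2}|\lambda|+Cd^3\sqrt{|\lambda|\,\|\lambda\|_\infty}.
\]
Apply this to the measures of Lemma~\ref{lem:exposure}(b), and use the Cauchy--Schwarz inequality in $z$:
\[
\E_A\int|Q_0^\hid-Q_1^\hid|\,dz\le C|\Y|\big(B^{-2}+d^32^{-h/4}\big)\le2^{-h/10}.
\]
By Lemma~\ref{lem:exposure}(a), the expected total variation distance between $Q_0$ and $Q_1$ is at most $2\rho+2^{-h}+\frac122^{-h/10}$, which is strictly less than $2\rho+2^{-\kappa d/200}$.

Sum over the $n$ mechanisms, and fix an $A$ for which the sum is at most its mean.
The laws $U_0$ and $U_1$ have disjoint supports.
They are the limits, as $\beta\to\infty$, of the Ising models with energies $\beta(y-Aw)^2$ and $\beta(y-Aw-1)^2$.
A sufficiently large $\beta$ gives the required models.
\end{proof}

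\subsection{Proof of Lemma~\ref{lem:smooth}}

We first split $\lambda$ into pieces in which independent points are nearly orthogonal about a common center.
This uses the ball-shrinking idea of \cite{AR}.
Random projections of such measures are known to be close to Gaussian in distribution \cite{DiF}.
We need a local version, with relative error, that holds far into the tails.

On $\R^m$ we use the normalized inner product $\langle v,v'\rangle=\frac1m\sum_iv_iv'_i$ and its norm $\|\cdot\|$.
Call a probability measure $\nu$ on $\{0,1\}^m$ \emph{round} if there are $v\in[0,1]^m$ and $\Delta\in[\Delta_0,1]$ such that:
\begin{itemize}
\item $\nu$ is supported on $\{w:\|w-v\|^2\le\Delta\}$;
\item every closed ball of squared radius $\Delta-L^{-18}$ has $\nu$-mass at most $\exp(-L^{13})$.
\end{itemize}
Here $\Delta_0>0$ depends only on $\kappa$ and is fixed in the next proof.

\begin{claim}\label{cl:split}
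The measure $\lambda$ is a sum of positive multiples of round measures and a remainder of mass at most $2^{h/4}\|\lambda\|_\infty$.
\end{claim}

\begin{proof}
Suppose that the set of points not yet removed has mass greater than $2^{h/4}\|\lambda\|_\infty$.
It lies in a ball of squared radius $\Delta=1$.
While some ball of squared radius $\Delta-L^{-18}\ge0$ holds more than a fraction $\exp(-L^{13})$ of the mass of the current set, intersect the set with that ball and decrease $\Delta$ by $L^{-18}$.
The centers can be taken in $[0,1]^m$, because projecting onto this box does not increase the distance to any $w$.

There are at most $L^{18}$ steps.
The final set therefore has at least $2^{h/4}\exp(-L^{31})\ge2^{h/8}$ points, where we used $L^{32}\le d$.
It lies in a Hamming ball of radius $4\Delta m$.
Since $h/8\ge\kappa m/160$, this forces $\Delta\ge\Delta_0$ for some $\Delta_0=\Delta_0(\kappa)>0$.
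So the normalized restriction of $\lambda$ to the final set is round.
Remove this set and repeat.
\end{proof}

Fix a round $\nu$.
Call a pair $(w,w')$ \emph{typical} if
\begin{equation}\label{eq:typical}
\|w-v\|^2,\ \|w'-v\|^2\in[\Delta-L^{-18},\Delta]\qquad\text{and}\qquad|\langle w-v,w'-v\rangle|\le L^{-9}.
\end{equation}
For a unit vector $e$, the points of the support with $\langle w-v,e\rangle\ge L^{-9}$ lie in the ball of squared radius $\Delta-L^{-18}$ about $v+L^{-9}e$.
Also $\|w'-v\|\le1$.
Thus an independent pair from $\nu$ is typical except with probability at most $4\exp(-L^{13})$.
A typical pair has $\|w-w'\|^2\ge\Delta_0$, so it differs in at least a fraction $\Delta_0$ of the coordinates.

Let $\omega^2=s\Delta\,\E a_1^2$, so that $csB^2\le\omega^2\le sB^2$ and $\omega\le e^{2L}$.
Define
\[
T(w)=\frac{A'(w-v)}\omega\in\R^4,\qquad\Lambda(\zeta)=\E_{w\sim\nu}\,e^{\zeta\cdot T(w)},\qquad\zeta\in\mathbb C^4.
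\]
The dot denotes the bilinear product, and $|\cdot|$ the Euclidean norm on $\mathbb C^4$.

\begin{claim}[Low frequencies]\label{cl:low}
If $|\zeta|\le2L$, then $\E_{A'}\big|\Lambda(\zeta)e^{-\zeta\cdot\zeta/2}-1\big|^{2L}\le3L^{-2L}$.
\end{claim}

\begin{proof}
Index the $4s$ independent terms of $A'$ by $j$.
For a term in row $k$, put
\[
\xi_j(w)=\frac{\zeta_ka_j(w-v)_{i_j}}\omega,\qquad\varphi_j(w)=\exp\Big(\xi_j(w)-\frac{\zeta_k^2}{2s}\Big)-1.
\]
Then $\Lambda(\zeta)e^{-\zeta\cdot\zeta/2}=\E_w\prod_j(1+\varphi_j(w))$.
We have $|\xi_j|,|\varphi_j|\le CL^{-9}$ and
\begin{equation}\label{eq:taylor}
\varphi_j=\xi_j+\frac{\xi_j^2}2-\frac{\zeta_k^2}{2s}+O(L^{-27}),\qquad
\E\xi_j(w)=0,\qquad
\E\,\xi_j(w)\xi_j(w')=\frac{\zeta_k^2}{s\Delta}\langle w-v,w'-v\rangle .
\end{equation}
If one factor in the last identity is conjugated, $\zeta_k^2$ becomes $|\zeta_k|^2$.

Draw $w_1,\dots,w_{2L}$ independently from $\nu$.
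Let $\varphi_{jt}=\varphi_j(w_t)$ for $t\le L$, and $\varphi_{jt}=\overline{\varphi_j(w_t)}$ for $t>L$.
The required moment is the expectation over $w_1,\dots,w_{2L}$ of
\begin{equation}\label{eq:cover}
\E_{A'}\prod_{t=1}^{2L}\Big(\prod_j(1+\varphi_{jt})-1\Big)
=\sum_{S_1\cup\dots\cup S_{4s}=[2L]}\ \prod_jm_j(S_j),\qquad m_j(S)=\E_{A'}\prod_{t\in S}\varphi_{jt}.
\end{equation}

Suppose first that all pairs $(w_t,w_{t'})$ with $t\ne t'$ are typical.
By \eqref{eq:typical} and \eqref{eq:taylor}, $m_j(S)=O(L^{-27})$ when $|S|\in\{1,2\}$.
In general $|m_j(S)|\le(CL^{-9})^{|S|}$.
There are at most $(2L)^k$ sets of size $k$, so
\[
\sum_{S\ne\emptyset}L^{|S|}|m_j(S)|\le O(L^{-23})+\sum_{k\ge3}(CL^{-7})^k=O(L^{-21}).
\]
Every term of \eqref{eq:cover} has $\sum_j|S_j|\ge2L$.
Hence \eqref{eq:cover} has modulus at most
\[
L^{-2L}\prod_j\Big(1+\sum_{S\ne\emptyset}L^{|S|}|m_j(S)|\Big)\le L^{-2L}\big(1+O(L^{-21})\big)^{4L^{20}}\le2L^{-2L}.
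\]
The other tuples have probability $O(L^2)\exp(-L^{13})$.
On them, the left side of \eqref{eq:cover} has modulus at most $\exp(O(L\cdot sL^{-9}))=\exp(O(L^{12}))$.
They contribute less than $L^{-2L}$.
\end{proof}

\begin{claim}[High frequencies]\label{cl:high}
Let $\zeta=\gamma+\ii\tau$, where $\gamma\in\R^4$, $|\gamma|\le L^{2/3}$, $\tau\in[-\pi\omega,\pi\omega]^4$ and $|\tau|\ge L$.
Then $\E_{A'}|\Lambda(\zeta)|^2\le e^{-cL^2}$.
\end{claim}

\begin{proof}
Let $x$ and $t$ be real, with $|x|B\le1$ and $|t|\le\pi$.
Write $e^{ax}$ as $e^{-1}$ plus a nonnegative term. By \eqref{eq:dirichlet},
\begin{equation}\label{eq:tilt}
|\E e^{a(x+\ii t)}|\le\E e^{ax}-e^{-1}(1-|\psi(t)|)\le1+B^2x^2-c\min\{1,B^2t^2\}.
\end{equation}
By independence,
\[
\E_{A'}|\Lambda(\zeta)|^2=\E_{w,w'}\prod_{k=1}^4\Big(\E_{i,a}\exp\Big(\frac a\omega\big[\gamma_k(w+w'-2v)_i+\ii\tau_k(w-w')_i\big]\Big)\Big)^s .
\]
By \eqref{eq:tilt}, each inner expectation has modulus at most $1+CL^{4/3}/s$.
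Some $k$ has $|\tau_k|\ge L/2$, and for this $k$ we have $\min\{1,B^2\tau_k^2/\omega^2\}\ge L^2/(4s)$.
If $(w,w')$ is typical, then $|(w-w')_i|=1$ for at least a fraction $\Delta_0$ of the indices.
The modulus for this $k$ is then at most $1-cL^2/s$.
Therefore
\[
\E_{A'}|\Lambda(\zeta)|^2\le e^{CL^{4/3}}\big(e^{-cL^2}+4e^{-L^{13}}\big),
\]
which gives the claim with a smaller $c$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
The sum in the lemma is subadditive and positively homogeneous in $\lambda$, and it is at most $4|\lambda|$.
By Claim~\ref{cl:split}, it suffices to bound its expectation by $e^{-L}$ when $\lambda=\nu$ is round.

Below, $\zeta=\gamma+\ii\tau$, and $\tau$ ranges over $[-\pi\omega,\pi\omega]^4$ unless stated otherwise.
Let $G$ be the event that, for all $\gamma\in\Z^4$ with $|\gamma|\le L^{2/3}$,
\begin{equation}\label{eq:good}
\int_{|\tau|\le L}\big|\Lambda(\zeta)e^{-\zeta\cdot\zeta/2}-1\big|e^{-|\tau|^2/2}\,d\tau\le L^{-1/2}
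\qquad\text{and}\qquad
\int_{|\tau|>L}|\Lambda(\zeta)|\,d\tau\le e^{-L^{3/2}}.
\end{equation}
Fix $\gamma$.
By Claim~\ref{cl:low} and the inequalities of Minkowski and Markov, the first condition fails with probability at most $(C/L)^L$.
By Claim~\ref{cl:high} and $\omega\le e^{2L}$, the second fails with probability at most $e^{-cL^2}$.
A union bound gives $\P[G^c]\le e^{-2L}$.

Assume that $G$ holds.
For $y\in\Z^4$, put $\bar y=(y-A'v)/\omega$, and suppose that $|\bar y|\le L^{2/3}-1$.
Choose $\gamma\in\Z^4$ with $|\gamma-\bar y|\le1$.
For every $u\in\Z^4$, Fourier inversion gives
\begin{equation}\label{eq:inversion}
f(y-u)=\frac1{(2\pi\omega)^4}\int\Lambda(\zeta)e^{-\zeta\cdot\bar y}e^{\zeta\cdot u/\omega}\,d\tau
=\frac{e^{-|\bar y|^2/2}}{(2\pi\omega)^4}\int W(\tau)e^{\zeta\cdot u/\omega}\,d\tau,
\end{equation}
where
\[
W(\tau)=\Lambda(\zeta)e^{-\zeta\cdot\bar y+|\bar y|^2/2}=\big[\Lambda(\zeta)e^{-\zeta\cdot\zeta/2}\big]\,e^{(\zeta-\bar y)\cdot(\zeta-\bar y)/2}.
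\]
The first expression for $W$ and \eqref{eq:good} give
\[
\int_{|\tau|>L}|W|\,d\tau\le e^{2L^{4/3}-L^{3/2}}\le\omega^{-2}.
\]
In the second expression, the last factor has modulus at most $e^{1/2}e^{-|\tau|^2/2}$, and its integral over $\tau\in\R^4$ equals $(2\pi)^2$.
So \eqref{eq:good} also gives
\[
\int_{|\tau|\le L}|W|\,d\tau=O(1),\qquad\int W\,d\tau=(2\pi)^2+O(L^{-1/2}).
\]

To obtain $Df(y)$ from \eqref{eq:inversion}, replace $e^{\zeta\cdot u/\omega}$ by $(e^{\zeta_1/\omega}-e^{\zeta_2/\omega})(e^{\zeta_3/\omega}-e^{\zeta_4/\omega})$.
This multiplier is $O(L^2/\omega^2)$ when $|\tau|\le L$, and it is $O(1)$ everywhere.
Hence
\[
|Df(y)|\le CL^2\omega^{-2}f(y)\le B^{-2}f(y).
\]

The values of $y$ with $|\bar y|>L^{2/3}-1$ contribute at most $4\nu\{w:|T(w)|>L^{2/3}-2\}$ to the sum.
For fixed $w$, each coordinate of $T(w)$ is a sum of $s$ independent centered terms of size $O(s^{-1/2})$.
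By Hoeffding's inequality, this contribution has expectation at most $Ce^{-cL^{4/3}}$.
The total is at most $4e^{-2L}+Ce^{-cL^{4/3}}\le e^{-L}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:embed}}

\begin{proof}
Write $u=y-Aw=(u',u'')\in\Z^r\times\Z^r$.
Let $S'$ and $S''$ be the coordinate sums of $u'$ and $u''$, and let $V=\sum_{k=1}^{2r}u_k(u_k-1)$.
Put $\Gamma_{kl}=\log(p_\chi(0)/p_\chi(e_k,e_l))$, which lies in $[0,L]$.
Define the quadratic energy
\[
E=4rL\,V+L\big[(S'-S'')^2+S'(S'-1)+S''(S''-1)\big]+\sum_{k,l}\Gamma_{kl}u'_ku''_l .
\]
As affine functions of $b$, both $u_k$ and $u_k-1$ have coefficient norm at most $14sB$.
This norm is submultiplicative, so $\|E\|\le15r^2L(14sB)^2\le L^{42}r^2B^2$.

Call $u$ \emph{valid} if it is $0$ or of the form $(e_k,e_l)$.
A valid $u$ has weight $e^{-E}=p_\chi(u)/p_\chi(0)$, and for each $w$ it arises from exactly one $y$.
So the Ising model conditioned on validity is exactly $\sum_up_\chi(u)U_u$.
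For each $w$, the valid weight is at least $1$.
It remains to bound the invalid weight.
Note that $V$ and the bracket are nonnegative on integer vectors.

If $u$ is binary and invalid, then the bracket is at least $S'+S''\ge1$ and the last sum is nonnegative.
These vectors have total weight at most $\sum_{j\ge1}(2re^{-L})^j\le4re^{-L}$.

If $u$ is not binary, then $V\ge2$.
The negative and positive parts of $u$ satisfy
\[
\|u_-\|_1\le\min\{V/2,\sqrt{2rV}\},\qquad\|u_+\|_1\le2r+\sqrt{2rV}.
\]
The last sum in $E$ is therefore at least $-L\|u_-\|_1\|u_+\|_1\ge-3rLV$, and $E\ge rLV$.
These vectors have total weight at most
\[
e^{-2(rL-1)}\sum_{u\in\Z^{2r}}e^{-V}\le e^{-2(rL-1)}3^{2r}\le e^{-L}.
\]
The probability of an invalid $u$ is thus at most $5re^{-L}\le(dn)^{-18}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
We use Assouad's method \cite{Yu}, averaged over the choice of the mask.
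We may assume that $R\le d^2n$, since reducing a larger $R$ to this value does not change the claimed bound.

\paragraph{Parameters.}
Let $r$ be the largest even integer not exceeding $\min\{d,\sqrt R\}/L^{21}$.
The hypotheses give $r\ge2$. Let
\[
B=\Big\lfloor\frac{\sqrt R}{rL^{21}}\Big\rfloor,\qquad
q=\min\Big\{\frac1{2r^2},\ \frac{B^2}{10\sqrt n},\ \frac1{100\rho n}\Big\},
\]
and choose $\ell$ with $4sB\le2^\ell<8sB$.
Then $1\le B\le dn$, $|\Y|\le(dn)^2$, $2r\ell\le h/2$ and $q\ge1/(100d^2n)\ge2e^{-L}$.
Moreover, $L^{42}r^2B^2\le R$ and
\begin{equation}\label{eq:size}
r^2q\ge\frac1{400L^{42}}\min\Big\{1,\ \frac R{\sqrt n},\ \frac{\min\{R,d^2\}}{\rho n}\Big\}.
\end{equation}
Let $A$ have $2r$ independent random sparse rows, and let the signs $\chi$ be uniform and independent of $A$.
Lemma~\ref{lem:embed} gives a parameter $\theta(A,\chi)\in\Theta_R$ whose model is close to $U_\chi=\sum_up_\chi(u)U_u$.

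\paragraph{One record and one sign.}
Fix one of the mechanisms, and write $Q_\chi=\sum_up_\chi(u)Q_u$.
Let $\chi$ and $\chi'$ differ in a single block.
Let $I$ be the four registers of that block, and let $\sum_*$ denote summation over its four cells $(k,l)$.
Put
\[
N=\sum\nolimits_*Q_{(e_k,e_l)},\qquad N^\ex=\sum\nolimits_*Q^\ex_{(e_k,e_l)},\qquad
F=\Big(\Big|\sum\nolimits_*(-1)^{k+l}Q^\hid_{(e_k,e_l)}\Big|-B^{-2}Q_0^\hid\Big)_+ .
\]
Condition on $A_{I^c}$, and apply Lemma~\ref{lem:smooth} with $A'=A_I$ to each measure $\lambda_{z,y}$ of Lemma~\ref{lem:exposure}(b).
Summing over $y\in\Y^I$ and integrating over $z$ gives
\[
\E_A\int F\,dz\le|\Y|^4\big(e^{-L}+4\cdot2^{-h/4}\big)\le(dn)^{-11}.
\]
By Lemma~\ref{lem:exposure}(a), $\int N^\ex\,dz\le8\rho+4\cdot2^{-h}$.
From \eqref{eq:message},
\[
|Q_\chi-Q_{\chi'}|\le q\big(N^\ex+B^{-2}Q_0+F\big),\qquad Q_\chi+Q_{\chi'}\ge Q_0+2qN .
\]
Both $N^\ex$ and $F$ are at most $N$. Hence
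\[
H^2(Q_\chi,Q_{\chi'})\le\int\frac{(Q_\chi-Q_{\chi'})^2}{Q_\chi+Q_{\chi'}}\,dz
\le3\int\Big(\frac q2N^\ex+\frac{q^2}{B^4}Q_0+\frac q2F\Big)dz,
\]
and so
\begin{equation}\label{eq:one}
\E_AH^2(Q_\chi,Q_{\chi'})\le12q\rho+3q^2B^{-4}+(dn)^{-10}.
\end{equation}

\paragraph{All records.}
By the choice of $q$, the sum of \eqref{eq:one} over the $n$ mechanisms is at most $1/4$.
Squared Hellinger distance is subadditive over products, and total variation distance is at most $H$.
Thus the two joint laws of the outputs are at expected total variation distance at most $1/2$.
Replacing $U_\chi$ by $P_{\theta(A,\chi)}$ changes each joint law by at most $n(dn)^{-18}$.
It follows that any estimate of any one sign is wrong with probability at least $1/5$, even if the estimator knows $A$.

\paragraph{From signs to loss.}
Let $\widehat p$ be the law of $y-Aw$ under the learner's output $\Ph$.
In each block, select a cell $(k,l)$ with $k+l$ even.
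Estimate the sign of the block by choosing the one of $\sqrt{q(1\pm1/2)}$ that is nearer to $\sqrt{\widehat p(e_k,e_l)}$.
Each error contributes at least $\frac q4(\sqrt{3/2}-\sqrt{1/2})^2\ge q/16$ to $H^2(p_\chi,\widehat p)$.
By the triangle inequality and data processing,
\[
H^2(P_{\theta(A,\chi)},\Ph)\ge\tfrac12H^2(p_\chi,\widehat p)-2(dn)^{-18}.
\]
Averaging over $A$, $\chi$ and the data gives
\[
\E H^2(P_{\theta(A,\chi)},\Ph)\ge\frac q{32}\cdot\frac{r^2}4\cdot\frac15-2(dn)^{-18}\ge\frac{r^2q}{1000}.
\]
The supremum over $\Theta_R$ is at least this average.
The theorem follows from \eqref{eq:size}, since $4\cdot10^5L^{42}\le\log^{43}(dn)$ for large $d$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}

\begin{proof}
For both mechanisms, $\int\max_xM(z|x)\,dz$ factors over the coordinates and equals $(2\alpha)^d$.
This proves the bound on $\Rec$.

The loss bound follows the argument of \cite{LH}.
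For $i<j$, the statistic $\mathrm{sgn}(z_i)\mathrm{sgn}(z_j)/(2\alpha-1)^2$ is an unbiased estimate of $x_ix_j$.
Let $\widehat T$ be the vector of its empirical means, and let $T=\E\widehat T$.
By Hoeffding's lemma and the sub-Gaussian maximal inequality,
\[
\E\|\widehat T-T\|_\infty\le2(2\alpha-1)^{-2}\sqrt{\log d/n}.
\]
Let $\widehat\theta$ minimize $-\widehat T\cdot\theta'+\log\mathcal Z(\theta')$ over $\theta'\in\Theta_R$, where $\mathcal Z$ is the partition function.
Then $\KL(P_\theta\|P_{\widehat\theta})\le(\widehat T-T)\cdot(\widehat\theta-\theta)\le2R\|\widehat T-T\|_\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sub}}

\begin{proof}
A blank is independent of the record, which gives the bound on $\Rec$.

The loss bound follows the argument of \cite{YB}.
Take a $1/n$-net of $\Theta_R$ in the $\ell_1$ norm, of size $K\le(1+2Rn)^{d^2/2}$, and put the uniform prior on it.
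We have $|\log P_\theta(x)-\log P_{\theta'}(x)|\le2\|\theta-\theta'\|_1$.
So the divergence from $P_\theta^{\otimes(k+1)}$ to the Bayes mixture of product laws is at most $\log K+2(k+1)/n$.

If $k$ records are published, let $\Ph$ be the average of the Bayes predictive distributions after $0,1,\dots,k$ of them.
By the chain rule and convexity, its expected excess loss given $k$ is at most $(\log K)/(k+1)+2/n$.
Finally, $k$ is binomial with parameters $n$ and $\rho/2$, so $\E[1/(k+1)]\le2/(\rho n)$.
\end{proof}

\end{document}
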